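# The Integrality Gap of Minimum-Cost Flows in Mengerian Matroid Ports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Seymour characterized the matroid ports whose covering systems are totally dual integral, and Chen, Ding, and Zang determined which of them remain so under box constraints. We measure how much is lost on the others by means of the minimum-cost flow problem, a special case of the box-constrained dual. Let $\theta=\log_4(3/2)=0.2924\ldots$. For a Mengerian port with integral capacities and demand, and nonnegative costs of which at most $n$ are positive, we prove that the integrality gap is at most $n^\theta$. We construct examples attaining this bound exactly whenever $n$ is a power of four. For box-Mengerian ports the best bound is 2. We also prove that the integral problem on Mengerian ports is NP-hard to approximate within any constant factor, even with unit capacities and costs.

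*MSC classification.* 90C10, 90C27, 05B35, 68Q17.

*Key words.* Binary matroid, max-flow min-cut property, box-total dual integrality, minimum-cost flow, integrality gap.

## 1 Introduction

For a 0-1 matrix $A$, consider the LP-duality equation

$$\min\{w^Tx: Ax\ge \mathbf 1,\ x\ge 0,\ l\le x\le u\}=\max\{\alpha^T\mathbf 1+\beta^Tl-\gamma^Tu: A^T\alpha+\beta-\gamma\le w,\ \alpha,\beta,\gamma\ge0\}.\tag{1.1}$$

The matrix is *box-Mengerian* if, for all rational $l,u$ and integral $w$, the maximum is attained by an integral solution whenever it is finite. Infinite bounds may be allowed without changing this notion. The matrix is *Mengerian* if the property holds when the bounds $l,u$ are absent.

Let $M$ be a matroid on $E\cup\{\ell\}$, where $\ell\notin E$ is not a loop. Its *$\ell$-port* $\mathcal P$ consists of the sets $C-\{\ell\}$, for circuits $C$ containing $\ell$. We apply the two terms above to $\mathcal P$ through its incidence matrix $A$. Write $F_7$ for the Fano matroid, $F_7^*$ for its dual, and $F_7^+$ for its series extension.

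**Theorem 1.1** (Seymour [18]) *$\mathcal P$ is Mengerian if and only if no $U_{2,4}$-minor and no $F_7^*$-minor of $M$ uses $\ell$.*

**Theorem 1.2** (Chen, Ding, and Zang [8]) *A Mengerian port $\mathcal P$ is box-Mengerian if and only if no $F_7^+$-minor of $M$ uses $\ell$ as a series element.*

Gerards and Laurent [13] had found the same excluded minors for a primal integrality property, and other approaches to Theorem 1.2 appear in [7, 9]. These results leave open whether Theorem 1.2 holds approximately on all of Seymour's class.

We study this question for the *minimum-cost flow problem*. Given capacities $w\in\mathbb Z_+^E$, costs $c\in\mathbb Q_+^E$, and a demand $k\in\mathbb Z_+$, it asks for

$$\min\{c^TA^T\alpha:\ \alpha^T\mathbf 1=k,\ A^T\alpha\le w,\ \alpha\ge0\}.\tag{1.2}$$

Let LP denote this minimum, and let IP denote the minimum over integral $\alpha$.

A feasible problem (1.2) is a special case of (1.1). Indeed, add an element of capacity $k$ and cost zero in series with $\ell$; this keeps a Mengerian port Mengerian. Take $l=\varepsilon c$ and $u=+\infty$. For small $\varepsilon>0$, the vectors $\alpha$ that are optimal in (1.1) are exactly the minimum-cost flows, and the same holds under integrality constraints.

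For regular matroids, $\mathrm{IP}=\mathrm{LP}$; see [4] for this theory. For all Mengerian ports, Truemper [20] gave polynomial algorithms for maximum flows and shortest routes. The certificate against $F_7^+$ in [8, Section 2] amounts to an instance with $\mathrm{IP}/\mathrm{LP}=4/3$. We know of no earlier general bound on this ratio. Our main result determines its worst case.

**Theorem 1.3** *Let $\theta=\log_4(3/2)$ and let $n$ be a positive integer.*

*(i) If (1.2) is feasible, the port is Mengerian, and at most $n$ elements have positive cost, then $\mathrm{IP}\le n^\theta\,\mathrm{LP}$.*

*(ii) If $n$ is a power of four, some such instance has 0-1 costs, $|E|<7n/3$, and $\mathrm{IP}=n^\theta\,\mathrm{LP}>0$.*

So the worst gap on Mengerian ports is $\Theta(|E|^\theta)$. Excluding the one extra minor of Theorem 1.2 reduces it to a constant. That constant is not 1, because adding a series element need not preserve the box-Mengerian property.

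**Theorem 1.4** *If (1.2) is feasible and the port is box-Mengerian, then $\mathrm{IP}\le2\,\mathrm{LP}$. No smaller constant is valid.*

Our examples also show that, unless P = NP, Truemper's two problems have a common generalization that is intractable.

**Theorem 1.5** *Suppose we are given a binary representation of a matroid whose $\ell$-port is Mengerian, and an integer $k$. The minimum total size of $k$ disjoint members of the port is NP-hard to approximate within any constant factor. For any fixed $0<\varepsilon<1$, it cannot be approximated within $2^{\log^{1-\varepsilon}|E|}$ in polynomial time, unless NP has quasi-polynomial time algorithms.*

Section 2 contains the examples, and Section 3 gives the matroid structure needed for the upper bounds. In Section 4 we bound the cost of raising the minimum cut of a box-Mengerian port. Section 5 supplies the inequality that produces the exponent $\theta$. We prove Theorems 1.3 and 1.4 in Section 6, and Theorem 1.5 in Section 7.

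Our matroid terminology follows [14]. We write $\chi^S$ for the incidence vector of $S$, $x(S)$ for $\sum_{e\in S}x(e)$, $\mathrm{spt}(x)$ for the support of $x$, and $x\circ y$ for the coordinatewise product.

## 2 Lower bounds

### 2.1 Cuts and substitution

Only the component of $M$ containing $\ell$ affects the port. If the port is Mengerian, this component is binary, by Theorem 1.1 and Bixby's theorem [2] that every element of a connected nonbinary matroid is in a $U_{2,4}$-minor. From now on a matroid is therefore a family of vectors over $GF(2)$, and $\langle X\rangle$ denotes the span of $X$.

A *cut* is a set $\{e\in E:\varphi(e)=1\}$, where $\varphi$ is a linear functional with $\varphi(\ell)=1$. Every cut meets every member of $\mathcal P$, and every minimal set meeting all members is a cut. For $f\ge0$, let $\tau(f)$ be the minimum of $f(B)$ over all cuts $B$. For a Mengerian port,

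$$\mathrm{LP}=\min\{c^Tf:\ 0\le f\le w,\ \tau(f)\ge k\},\tag{2.1}$$

and IP is the same minimum over integral $f$.

Let $\mathcal P'$ be a port on a set $E'$ disjoint from $E$, and let $p\in E$. To *substitute* $\mathcal P'$ for $p$, replace each $P\in\mathcal P$ containing $p$ by all sets $(P-\{p\})\cup P'$ with $P'\in\mathcal P'$. This corresponds to the 2-sum that identifies $p$ with the distinguished element of the second matroid.

**Lemma 2.1** *After substitution, the minimum cut value for $f$ equals that of $\mathcal P$ with $p$ given the weight $\tau_{\mathcal P'}(f|_{E'})$. If $\mathcal P$ and $\mathcal P'$ are Mengerian, so is the new port.*

**Proof.** Let $B$ be a subset of the new ground set. Replace $B\cap E'$ by $\{p\}$ if it meets all members of $\mathcal P'$, and by $\emptyset$ otherwise. Then $B$ meets all members of the new port exactly when the resulting set meets all members of $\mathcal P$. This gives the formula.

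For integral $f$, take a maximum integral packing of $\mathcal P$ with the stated weights. Replace the occurrences of $p$ by the members of a maximum integral packing of $\mathcal P'$. The resulting packing attains the minimum cut value. ∎

### 2.2 Spikes

For $r\ge3$, let $a_1,\dots,a_r$ be independent vectors, let $\ell=\sum_i a_i$, and let $b_i=a_i+\ell$. These vectors form the binary spike $Z_r$. Its cuts are

$$\{a_i:i\in I\}\cup\{b_i:i\notin I\},\qquad |I|\text{ odd}.\tag{2.2}$$

The matroid $Z_r/\ell$ is a circuit with every element doubled, so it has no $M(K_4)$-minor. Both $F_7^*/\ell$ and $F_7^+/\ell$ have one. Hence the port of $Z_r$ is box-Mengerian.

**Lemma 2.2** *The port of $Z_r$ has an instance with $\mathrm{IP}\ge 2$ and $\mathrm{LP}\le r/(r-1)$.*

**Proof.** Take unit capacities, $k=2$, $c(a_i)=0$, and $c(b_i)=1$. By (2.2), the vector with $f(a_i)=1$ and $f(b_i)=1/(r-1)$ is feasible in (2.1). An integral vector of cost at most one vanishes on all $b_j$ with $j\ne i$, for some $i$. It gives weight at most one to the cut with $I=\{i\}$. ∎

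We now iterate this example. Recursive substitution is a familiar way of amplifying gaps; see [6] for its use with multiflows.

Let $\mathcal H_0=\{\{e\}\}$, where $e$ has capacity one and cost one. For $d\ge1$, obtain $\mathcal H_d$ from the port of $Z_4$ by substituting a copy of $\mathcal H_{d-1}$ for each $b_i$. Give each of the four new elements $a_i$ capacity $4^{d-1}$ and cost zero.

By Lemma 2.1, $\mathcal H_d$ is Mengerian. It has $(7\cdot4^d-4)/3$ elements. Of these, $4^d$ have cost one, and we call them *priced*. In (2.1) we may keep all other elements at full capacity. Put $\beta_d=4^d-3^d$ and $v_d(f)=\tau(f)-\beta_d$.

**Lemma 2.3** *We have $0\le v_d(f)\le3^d$. For $d\ge1$, $v_d(f)$ is the sum of the three smallest values of $v_{d-1}$ on the four copies of $\mathcal H_{d-1}$.*

**Proof.** The case $d=0$ is clear. Let $y_1,\dots,y_4$ be the four values. By Lemma 2.1 and (2.2),

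$$\tau(f)=4\beta_{d-1}+\min_{|I|\text{ odd}}\Big(|I|\,3^{d-1}+\sum_{i\notin I}y_i\Big).$$

By induction $0\le y_i\le3^{d-1}$, so it is optimal to let $I$ consist of the index of a largest $y_i$. Finally, $4\beta_{d-1}+3^{d-1}=\beta_d$. ∎

**Lemma 2.4** *For $\mathcal H_d$ with $k=\beta_d+1$, we have $\mathrm{IP}\ge2^d$ and $\mathrm{LP}\le(4/3)^d$.*

**Proof.** Giving each priced element the value $3^{-d}$ yields $v_d=1$ at cost $(4/3)^d$. If $f$ is integral and $v_d(f)\ge1$, then at least two of the four copies have $v_{d-1}\ge1$. By induction, $f$ costs at least $2^d$. ∎

## 3 Matroid decomposition

We use three known results.

**Theorem 3.1** (Seymour [17]) *If some element of a connected binary matroid is in no $F_7$-minor and no $F_7^*$-minor, then the matroid is regular.*

**Theorem 3.2** (Seymour [19]) *In a 3-connected binary matroid with at least four elements, any two elements are in a common $M(K_4)$-minor.*

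**Theorem 3.3** (Tseng and Truemper [22]) *Let $M$ be 3-connected and binary, with no $F_7^*$-minor using $\ell$. If $M$ is neither regular nor isomorphic to $F_7$, then $M/\ell$ has a 2-separation with at least three elements on each side.*

The last statement is the 3-sum decomposition of [22], read in $M/\ell$; see also [3] and [21, Chapter 13]. The weaker formulation used in [8] omits the sizes of the sides.

Call $M$ *basic* if it is regular or its simplification is $F_7$. Call $M$ *vertically 3-connected* if $E\cup\{\ell\}$ has no partition $(U,W)$ into nonspanning sets with $\dim(\langle U\rangle\cap\langle W\rangle)\le1$. In that case its simplification is 3-connected.

A *split* is a partition $(E_1,E_2)$ of $E$ such that the spaces $V_i=\langle E_i\cup\{\ell\}\rangle$ have dimension at least three and meet in a two-dimensional space $L=\{0,\ell,p,q\}$. Its *parts* are the matroids $M_i$ on $E_i\cup\{\ell,p,q\}$, where $p,q$ are new elements. Both parts have smaller rank than $M$.

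**Lemma 3.1** *If $M$ is vertically 3-connected, then each part of a split is vertically 3-connected and is, up to the names of $p$ and $q$, a minor of $M$ using $\ell$.*

**Proof.** Suppose a partition $(U,W)$ violates vertical 3-connectivity of $M_1$. One side, say $W$, contains two of $\ell,p,q$, so $L\subseteq\langle W\rangle$. It follows that $V_1\cap(\langle W\rangle+V_2)=\langle W\rangle$. Then $U\cap E_1$ and its complement violate vertical 3-connectivity of $M$. The same argument applies to $M_2$.

Next apply Theorem 3.2 to the elements $\ell,p$ in the simplification of $M_2$. After contracting a subset of $E_2$, we obtain six points of a Fano plane that contains the line $\{\ell,p,q\}$. At least three of the four points off this line are images of elements of $E_2$. Three such points can be written as $x,x+p,x+q$. Contract $x$, keep the other two, and delete the rest of $E_2$. The contracted subspace meets $L$, and hence $V_1$, only in $0$. So these operations turn $M$ into $M_1$. The argument for $M_2$ is symmetric. ∎

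**Lemma 3.2** *Let $M$ be vertically 3-connected, with a Mengerian port.*

*(i) Either $M$ is basic, or it has a split for which $M_1$ is basic.*

*(ii) The port of $M$ is box-Mengerian.*

**Proof.** (i) Suppose $M$ is not basic, and apply Theorem 3.3 to its simplification. After $\ell$ is contracted there, the matroid is connected and each parallel class has at most two elements. So both sides of the 2-separation have rank at least two, and we obtain a split of $M$.

Choose a split with $\dim V_1$ minimum. If $M_1$ is not basic, then by Lemma 3.1 it has a split $(F_1,F_2)$, say with $p\in F_2$. We may assume $q\in F_2$. Indeed, if moving $q$ to $F_2$ reduced $\langle F_1\cup\{\ell\}\rangle$, then $F_1-\{q\}$ and its complement would violate vertical 3-connectivity of $M_1$. Now $(F_1,E-F_1)$ is a split of $M$, contrary to the minimality of $\dim V_1$.

(ii) We use induction on the rank. Suppose a minor $M'\cong F_7^+$, obtained by contracting $C$ and deleting other elements, uses $\ell$ as a series element. Then $M$ is not basic, so it has a split. Since $M'/\ell\cong F_7$ is 3-connected, one side, say $E_2$, contains at most one element of $M'$.

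Put $Z=\langle C\cap E_2\rangle$. Then $Z\cap V_1$ is $\{0\}$, $\langle p\rangle$, or $\langle q\rangle$. If $M'$ has an element $e\in E_2$, then $e$ is not a coloop of $M'$, and so $e\in V_2\cap(V_1+Z)=L+Z$. As $M'$ is simple, it follows that $Z\cap V_1=\{0\}$ and that $e$ is congruent to $p$ or $q$ modulo $Z$.

Whether or not such an $e$ exists, $M'$ is thus a minor of $M_1$ using $\ell$. By Lemma 3.1 and Theorem 1.2, this contradicts the induction hypothesis. ∎

## 4 Minimum cuts

Cook's characterization of box-total dual integrality [10] (see [16, Theorem 22.9]) gives the following property of a box-Mengerian port. For every rational $f\ge0$, there is an integral $f'$ with $\lfloor f\rfloor\le f'\le\lceil f\rceil$ such that every $f$-minimum cut is $f'$-minimum.

**Lemma 4.1** *For a box-Mengerian port and $w\in\mathbb Z_+^E$, the polytope*
$$R_w=\{(z,t):\ z\in[0,1]^E,\ 0\le t\le\tau(w+z)\}$$
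*is integral.*

**Proof.** Let $(z,t)$ be a vertex. The case $t=0$ is clear, so assume $t=\tau(w+z)>0$. Let $w+z'$ be the integral vector that Cook's theorem gives for $w+z$. For small $\varepsilon>0$, both points
$$(z,t)\pm\varepsilon\big(z'-z,\ \tau(w+z')-t\big)$$
lie in $R_w$. Hence $z=z'$. ∎

A *transversal* of a family $\mathcal F$ is a set meeting all its members. The family is *ideal* if, for all $c\ge0$, every $x\ge0$ with $x(B)\ge1$ for all $B\in\mathcal F$ costs at least as much as a cheapest transversal. Families with totally unimodular incidence matrices are ideal. In particular, so are families with at most two members.

In the next three lemmas, $\mathcal F$ is the family of all $w$-minimum cuts of $M$ for some $w\in\mathbb Z_+^E$. Also, $c\ge0$ and $m\in\mathbb Z_+^E$.

**Lemma 4.2** *If $M$ is basic, then $\mathcal F$ is ideal or has exactly three members.*

**Proof.** First let $M$ be regular. Let $x(B)\ge1$ for all $B\in\mathcal F$, where we may assume $x\in[0,1]^E$. Put $k=\tau(w)+1$, so that $\tau(w+x)\ge k$. Add an element $s$ of weight $k$ in series with $\ell$. The new matroid is regular, so Lemma 4.1 applies to it. The equations $z(s)=0$ and $t=k$ define a face of its polytope, and $x$ gives a point of that face. Thus $x$ is a convex combination of incidence vectors of transversals.

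If the simplification of $M$ is $F_7$, there are just four cuts. On the six points other than $\ell$ they form the clutter $Q_6$, which is ideal [11]. Parallel copies, and elements lying in all cuts or in none, do not affect idealness. ∎

**Lemma 4.3** *Let $M$ be basic, with a triangle $\{\ell,p,q\}$. Let $\mathcal F_p$ consist of the members of $\mathcal F$ containing $p$, and assume $\emptyset\ne\mathcal F_p\ne\mathcal F$. Suppose that*

- *$m(p)=m(q)=0$ and $c(p)=c(q)=1$;*
- *every transversal of $\mathcal F$ costs at least one;*
- *$m(B)\ge m_0$ on $\mathcal F$ and $m(B)\ge m_0+d$ on $\mathcal F_p$, where $m_0,d\in\mathbb Z_+$.*

*If $\mu$ is the minimum cost of a transversal of $\mathcal F_p$, then $c^Tm\ge d\mu+m_0/2$.*

**Proof.** Note that $\mu\le1$, and that each cut contains exactly one of $p,q$.

Suppose $\mathcal F$ is ideal. Change $m(q)$ to $d$ and $c(q)$ to $1-\mu$. Every transversal of $\mathcal F$ still costs at least one, and every member now has $m$-weight at least $m_0+d$. In terms of the original vectors, $c^Tm+d(1-\mu)\ge m_0+d$, which suffices.

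Otherwise $|\mathcal F|=3$, and a minimal transversal meets each member at most twice. Starting from $2m$, we can therefore subtract the incidence vectors of $m_0$ minimal transversals in turn, each chosen within the current support. The remaining vector has weight at least $2d$ on each member of $\mathcal F_p$. This family has at most two members, so it is ideal. Hence $2c^Tm\ge m_0+2d\mu$. ∎

The next lemma is the main step towards both upper bounds.

**Lemma 4.4** *Let the port of $M$ be box-Mengerian. Suppose every transversal of $\mathcal F$ costs at least one, and $m(B)\ge D$ for all $B\in\mathcal F$, where $D$ is a positive integer. Then $c^Tm\ge(D+1)/2$.*

**Proof.** The assertion is clear for ideal families. For families with three members, we use induction on $D$. The case $D=1$ is clear. If $\mathrm{spt}(m)$ contains, for each pair of members, an element lying in exactly that pair, then these three elements cost at least $3/2$ in total. This settles $D=2$; for larger $D$, subtract them and apply induction with $D-2$. If some pair has no such element, the members can be ordered so that the incidence matrix on $\mathrm{spt}(m)$ has consecutive ones in each column. That matrix is totally unimodular, so $c^Tm\ge D$.

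By Lemma 4.2, the assertion holds for basic matroids. For the others we use induction on $r(M)+|E|$.

Suppose $M/\ell$ is disconnected. Then $\mathcal F$ is the product of the families of minimum cuts of two proper restrictions of $M$. Their minimum $m$-weights $D_1,D_2$ satisfy $D_1+D_2\ge D$. A transversal of either factor is a transversal of $\mathcal F$, so it suffices to apply induction to each factor with $D_i\ge1$.

We may thus assume $M/\ell$ is connected. Since $\emptyset\notin\mathcal F$, the element $\ell$ is not a coloop, and so $M$ is connected. We choose a partition $(E_1,E_2)$ as follows.

*Case 1: $M$ is vertically 3-connected.* Take the split of Lemma 3.2(i). Then $M_1$ is basic, and $M_2$ is a minor of $M$ using $\ell$.

*Case 2: a partition $(U,W)$, with $\ell\in W$, violates vertical 3-connectivity.* Since $M$ and $M/\ell$ are connected, $\langle U\rangle\cap\langle W\rangle=\{0,p\}$ with $p\ne0,\ell$. Put $q=p+\ell$, $E_1=U$, and $E_2=W-\{\ell\}$. Define $V_i$ and $M_i$ as for a split; again $V_1\cap V_2=\{0,\ell,p,q\}$.

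Now $M$ is the 2-sum of the connected matroids on $U\cup\{p\}$ and $W\cup\{p\}$. The second is $M_2\setminus q$, which is a minor of $M$. It has a circuit through $\ell$ and $p$, of size at least three. Hence $M$ has the minor $U\cup\{q,\ell\}$, a series extension of $U\cup\{p\}$ at $p$. By Theorems 1.1, 1.2, and 3.1, the matroid $U\cup\{p\}$ is regular. So is $M_1$, its parallel connection with a triangle.

In both cases, a cut of $M$ is obtained by joining cuts of $M_1$ and $M_2$ that agree on $\{p,q\}$. For $e\in\{p,q\}$, let $\omega_e$ be the minimum of $w(B\cap E_1)$ over the cuts $B$ of $M_1$ containing $e$. Let $\mathcal G_e$ be the family of cuts attaining it, and let $m_e$ be the minimum of $m(B\cap E_1)$ over $\mathcal G_e$.

In Case 2, $\{q\}$ is a cut of $M_1$, so $\omega_q=m_q=0$. In Case 1, $p$ and $q$ play symmetric roles. We may therefore assume $d=m_p-m_q\ge0$.

On $M_1$, extend the data from $E_1$ by
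$$w(p)=\omega_q,\quad w(q)=\omega_p,\qquad m(p)=m(q)=0,\qquad c(p)=c(q)=1.$$
Its family of minimum cuts is $\mathcal G_p\cup\mathcal G_q$. Every transversal of this family costs at least one, since one that lies within $E_1$ is a transversal of $\mathcal F$. If $m_q\ge D$, the basic case finishes the proof, so assume $m_q<D$. Let $\mu\le1$ be the minimum cost of a transversal of $\mathcal G_p$. Lemma 4.3 gives

$$\sum_{e\in E_1}c(e)m(e)\ge d\mu+m_q/2.\tag{4.1}$$

On $M_2$, extend the data from $E_2$ by
$$w(p)=\omega_p,\quad w(q)=\omega_q,\qquad m(p)=d,\quad m(q)=0,\qquad c(p)=\mu,\quad c(q)=1.$$
The members of $\mathcal F$ arise precisely by joining a minimum cut of $M_2$ containing $e\in\{p,q\}$ with a member of $\mathcal G_e$. So every minimum cut of $M_2$ has $m$-weight at least $D-m_q$.

Suppose a transversal of these cuts costs less than one. It avoids $q$. If it contains $p$, then $\mu<1$, and we can replace $p$ by a transversal of $\mathcal G_p$ of cost $\mu$ within $E_1$. We obtain a transversal of $\mathcal F$ of cost less than one, which is impossible.

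Now apply induction to $M_2$. In Case 2 we first delete $q$, which has $w(q)=m(q)=0$. This gives

$$\sum_{e\in E_2}c(e)m(e)+d\mu\ge(D-m_q+1)/2.\tag{4.2}$$

Adding (4.1) and (4.2) proves the lemma. ∎

**Lemma 4.5** *Let the port be box-Mengerian, $w\in\mathbb Z_+^E$, $c\ge0$, and $Y\subseteq E$. Let $k,j,D$ be integers with $0\le j\le D$, such that*
$$\tau(w)\ge k-j\quad\text{and}\quad\tau(w+\chi^Y)\ge k-j+D.$$
*Then some $S\subseteq Y$ has $\tau(w+\chi^S)\ge k$ and $c(S)\le\frac{2j}{D+1}\,c(Y)$.*

**Proof.** We use induction on $j$, the case $j=0$ being trivial. First we find $S_1\subseteq Y$ with
$$\tau(w+\chi^{S_1})\ge k-j+1,\qquad c(S_1)\le 2c(Y)/(D+1).$$
If $\tau(w)>k-j$, take $S_1=\emptyset$. Otherwise each minimum cut contains at least $D$ elements of $Y$. Let $S_1$ be a cheapest transversal of the minimum cuts within $Y$. If $c(S_1)>0$, the required bound follows from Lemma 4.4, applied with $m=\chi^Y$ and with costs $c/c(S_1)$ on $Y$ and 1 elsewhere.

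Put $\sigma=\min\{1,2(j-1)/D\}$. By induction with $j-1$ and $D-1$, or by taking all of $Y-S_1$, we reach the value $k$ at a further cost of at most $\sigma(c(Y)-c(S_1))$. The total cost is at most
$$\frac{2+\sigma(D-1)}{D+1}\,c(Y)\le\frac{2j}{D+1}\,c(Y).\qquad∎$$

## 5 An inequality

Let $\rho=\log_64=0.77370\ldots$, so that $1/\rho=1+\theta$. For $x\ge0$, put $\|x\|=(\sum_ix_i^\rho)^{1/\rho}$. This function is monotone, homogeneous, and concave, and hence superadditive. If $x$ has at most $n$ nonzero coordinates, then

$$\sum_i x_i\le\|x\|\le n^\theta\sum_i x_i.\tag{5.1}$$

**Lemma 5.1** *(i) $r+1\ge(2r)^\rho$ for every positive integer $r$.*

*(ii) If $0<u<1$ and $v=(1-u)/(1+u)$, then $u^\rho+v^\rho\ge1$.*

**Proof.** (i) The function $r+1-(2r)^\rho$ is convex and vanishes at $r=3$. It is positive at $r=2$ and $r=4$, because $\log_43>\log_85>0.7739>\rho$.

(ii) The relation between $u$ and $v$ is $u+v+uv=1$, so we may assume $u\le v$. Then $u\le\sqrt2-1$ and $uv\le(\sqrt2-1)^2$. Write $u=e^{-\xi}$ and $v=e^{-\eta}$. We have $v=\tanh(\xi/2)$, $u=\tanh(\eta/2)$, and $\xi+\eta>1.76$.

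The function $x/\tanh(x/2)$ is increasing for $x>0$ and is at least 2. Thus $\eta/u\ge2$, and $\xi/v\ge\ln(1+\sqrt2)/(\sqrt2-1)>2.12$. With $\delta=1-\rho>0.226$, the bound $e^x\ge1+x+x^2/2$ for $x\ge0$ gives
$$\frac{u^\rho+v^\rho-u-v}{uv}\ \ge\ \frac{\delta\xi}{v}\Big(1+\frac{\delta\xi}2\Big)+\frac{\delta\eta}{u}\Big(1+\frac{\delta\eta}2\Big)\ \ge\ 4.12\,\delta+1.76\,\delta^2>1.$$
Hence $u^\rho+v^\rho>u+v+uv=1$. ∎

**Lemma 5.2** *Let $h,j$ be positive integers, $D=h+j$, and $a\ge0$. Let $y_1\ge y_2\ge\cdots\ge0$ be a finitely supported sequence, and put $T_r=\sum_{i>r}y_i$. Suppose*
$$T_h\ge1\qquad\text{and}\qquad a+\frac{2j\,T_r}{D-r+1}\ge1\quad(0\le r\le h).$$
*Then $(ha)^\rho+j^\rho\sum_iy_i^\rho\ge D^\rho$.*

**Proof.** Write $y=\sum_{r\ge0}\lambda_r\chi^{\{1,\dots,r+1\}}$ with $\lambda_r\ge0$. By superadditivity and Lemma 5.1(i),
$$\|y\|\ge\sum_r2r\lambda_r=2T_1\ge2.$$
If $ha\ge h-j$, then $(ha)^\rho+(2j)^\rho\ge(ha+2j)^\rho\ge D^\rho$, and we are done.

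So assume $h>j$ and $a<1-j/h$. Put $s=(1-a)/(2j)$. We claim that

$$\sum_iy_i^\rho\ge(D+1)s^\rho.\tag{5.2}$$

Let $t=y_{h+1}$. If $t\le s$, let $r\le h$ be the number of terms exceeding $s$. Then
$$\sum_iy_i^\rho\ge rs^\rho+s^{\rho-1}T_r\ge(D+1)s^\rho.$$
If $t>s$, then $T_h\ge1\ge2js$ gives
$$\sum_iy_i^\rho\ge ht^\rho+2js\,t^{\rho-1}.$$
The right side increases with $t$ for $t\ge s$, since $h\rho>2j(1-\rho)$. It is therefore at least $(h+2j)s^\rho$. This proves (5.2).

By (5.2) and Lemma 5.1(i), $j^\rho\sum_iy_i^\rho\ge D^\rho(1-a)^\rho$. It remains to show that
$$(ha/D)^\rho+(1-a)^\rho\ge1\qquad\text{for }0\le a\le1-j/h.$$
The left side is concave in $a$ and equals 1 at $a=0$. At the other endpoint, the inequality is Lemma 5.1(ii) with $u=j/h$. ∎

## 6 Proving the main result

We first round a single vertex.

**Lemma 6.1** *Let the port be box-Mengerian, $w\in\mathbb Z_+^E$, $c\ge0$, and $k\in\mathbb Z_+$. If $(z,k)$ is a vertex of $R_w\cap\{t=k\}$, then some $S\subseteq\mathrm{spt}(z)$ satisfies*
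$$\tau(w+\chi^S)\ge k\qquad\text{and}\qquad c(S)\le\min\{2c^Tz,\ \|c\circ z\|\}.$$

**Proof.** If $z$ is integral, take its support. Otherwise, by Lemma 4.1, $(z,k)$ lies inside an edge of $R_w$ with ends $(\chi^{X\cup Z},k-j)$ and $(\chi^{Y\cup Z},k+h)$. Here $X,Y,Z$ are disjoint and $h,j$ are positive integers. With $D=h+j$,
$$z=\chi^Z+\tfrac hD\chi^X+\tfrac jD\chi^Y.$$
We put $Z$ into $S$ and add $\chi^Z$ to $w$. By superadditivity and (5.1), we may then assume $Z=\emptyset$.

Let $\mu$ be the minimum cost of a set $S\subseteq X\cup Y$ with $\tau(w+\chi^S)\ge k$. There is nothing to prove if $\mu=0$, so scale the costs to make $\mu=1$. Put $a=c(X)$. Let $y_1\ge y_2\ge\cdots$ be the costs in $Y$, followed by zeros, and define $T_r$ as in Lemma 5.2.

Let $Y_r$ be obtained from $Y$ by removing its $r$ most expensive elements. Then $\tau(w+\chi^{Y_r})\ge k+h-r$. In particular $Y_h$ is feasible, so $T_h\ge1$. For $0\le r\le h$, apply Lemma 4.5 to $w+\chi^X$ and $Y_r$, with $D-r$ in place of $D$. This gives
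$$1\le a+\frac{2j\,T_r}{D-r+1}.$$
Lemma 5.2 now says that $\|c\circ z\|\ge1$.

Finally, if $j\ge h$, then $1\le c(Y)\le2c^Tz$. If $j<h$, then $1\le a+2j\,c(Y)/(D+1)\le2c^Tz$. ∎

**Proof of Theorem 1.4.** Let $f$ be optimal in (2.1), and put $w_0=\lfloor f\rfloor$. The point $(f-w_0,k)$ is a convex combination of vertices of $R_{w_0}\cap\{t=k\}$. Apply Lemma 6.1 to a cheapest vertex occurring in this combination. We obtain an integral vector $g\le\lceil f\rceil\le w$ with $\tau(g)\ge k$ and $c^Tg\le2c^Tf$. Lemma 2.2 shows that the constant 2 cannot be reduced. ∎

To pass through substitutions, we must allow fractional demands. Call a port *roundable* if it has the following property. Whenever $w\in\mathbb Z_+^E$, $z\in[0,1]^E$, $c\ge0$, $k\in\mathbb Z_+$, and $0\le\lambda<1$ satisfy $\tau(w+z)\ge k+\lambda$, there are sets $S_0,S_1\subseteq\mathrm{spt}(z)$ with
$$\tau(w+\chi^{S_0})\ge k,\qquad\tau(w+\chi^{S_1})\ge\lceil k+\lambda\rceil,\qquad(1-\lambda)c(S_0)+\lambda c(S_1)\le\|c\circ z\|.$$

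**Lemma 6.2** *Every box-Mengerian port is roundable.*

**Proof.** By Lemma 4.1, each vertex of $R_w\cap\{k\le t\le k+1\}$ has $t=k$ or $t=k+1$. Express $(z,k+\lambda)$ as a convex combination of these vertices. The two levels receive total weights $1-\lambda$ and $\lambda$. Apply Lemma 6.1 to each vertex used, and keep the cheapest resulting set on each level. If $\lambda=0$, put $S_1=S_0$. The required inequality follows from the concavity of $\|\cdot\|$. ∎

**Lemma 6.3** *Substituting a roundable port into a roundable port yields a roundable port.*

**Proof.** Let $\mathcal P'$, on $E'$, be substituted for the element $p$ of $\mathcal P$. Let $w,z,c,k,\lambda$ be given for the new port. Write
$$\tau_{\mathcal P'}\big((w+z)|_{E'}\big)=k'+\lambda',\qquad k'\in\mathbb Z_+,\ 0\le\lambda'<1.$$
Roundability of $\mathcal P'$ gives sets $S_0',S_1'$, of costs $c_0,c_1$. We may assume $c_0\le c_1$, since otherwise $S_0'$ can be replaced by $S_1'$.

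Apply roundability of $\mathcal P$ with $w(p)=k'$, $z(p)=\lambda'$, and $c(p)=c_1-c_0$. In each of the two resulting sets, replace $p$ by $S_1'$ if $p$ is present, and add $S_0'$ if it is not. By Lemma 2.1, the new sets meet the required demands.

Let $x$ be the restriction of $c\circ z$ to the elements outside $E'$. The weighted cost of the two new sets is at most
$$c_0+\big\|\big(x,\ \lambda'(c_1-c_0)\big)\big\|\ \le\ \big\|\big(x,\ (1-\lambda')c_0+\lambda'c_1\big)\big\|\ \le\ \big\|\big(x,\ \|(c\circ z)|_{E'}\|\big)\big\|\ =\ \|c\circ z\|.$$
The first inequality is superadditivity, and the second is the choice of $S_0',S_1'$. ∎

**Proof of Theorem 1.3.** We show by induction on $|E|$ that every Mengerian port is roundable. We may assume $M$ is connected. If $M$ is vertically 3-connected, apply Lemmas 3.2(ii) and 6.2.

Otherwise $M$ is a 2-sum of two smaller connected matroids, on $W\cup\{p\}$ and $U\cup\{p\}$, where $\ell\in W$. The first is a minor of $M$ using $\ell$. So is the second, with $\ell$ in the role of $p$, because the first has a circuit through $\ell$ and $p$. Thus the port of $M$ is a substitution of two smaller Mengerian ports, and Lemma 6.3 applies.

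Now let $f$ be optimal in (2.1). Apply roundability to $\lfloor f\rfloor$ and $z=f-\lfloor f\rfloor$, with $\lambda=0$. The vector $\lfloor f\rfloor+\chi^{S_0}$ is integral and feasible, so (5.1) gives
$$\mathrm{IP}\le c^T\lfloor f\rfloor+\|c\circ z\|\le n^\theta c^Tf.$$
This proves (i). For $n=4^d$, Lemma 2.4 gives an instance with $\mathrm{IP}>0$ and $\mathrm{IP}\ge(3/2)^d\,\mathrm{LP}=n^\theta\,\mathrm{LP}$. Equality holds by (i), which proves (ii). ∎

## 7 Applications

### 7.1 Economies of scale

Although the costs in $\mathcal H_d$ are linear, integrality makes small increases in flow disproportionately expensive.

**Lemma 7.1** *In $\mathcal H_d$, an integral vector $f$ with $v_d(f)=v$ uses at least $4^d(v/3^d)^{3/4}$ priced elements. Using all $4^d$ of them gives $v_d=3^d$.*

**Proof.** The second assertion follows from Lemma 2.3. For the first, by Lemma 2.3 and induction, it suffices to show that
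$$\sum_{i=1}^4y_i^{3/4}\ge4\Big(\frac{y_2+y_3+y_4}3\Big)^{3/4}\qquad\text{when }y_1\ge\dots\ge y_4\ge0.$$
We may assume $y_1=y_2$. Then $y$ is a nonnegative combination of $(1,1,0,0)$, $(1,1,1,0)$, and $(1,1,1,1)$. The function $(\sum_i y_i^{3/4})^{4/3}$ is homogeneous and superadditive, so we need only check these three vectors. For them the inequality reads $r+1\ge4(r/3)^{3/4}$ with $r=1,2,3$, which is true. ∎

### 7.2 Hardness of approximation

A *Label Cover* instance consists of a bipartite graph $(X\cup Y,F)$ without isolated vertices, a label set $\Lambda$, and a nonempty relation $R_e\subseteq\Lambda^2$ for each $e\in F$. A labeling of the vertices *satisfies* $e$ if the labels of its ends form a pair in $R_e$.

Consider distinguishing instances in which all edges can be satisfied from those in which at most $|F|/g$ can. By the PCP and parallel repetition theorems [1, 15], this is NP-hard for every constant $g>1$. For $g=2^{\log^{1-\varepsilon}N}$, where $N$ is the instance size, it has no polynomial algorithm unless NP has quasi-polynomial time algorithms; see [5, Theorem 3.2].

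We adapt the network that Chakrabarty, Chekuri, Khanna, and Korula [5] used for directed flows with fixed charges; see also Even, Kortsarz, and Slany [12]. Our problem has neither fixed charges nor directions. Copies of $\mathcal H_d$ take the place of the former, and a forced background flow supplies the latter.

**Proof of Theorem 1.5.** Let $D_x$ be the degree of a vertex $x$. Choose $d_x$ with $D_x\le3^{d_x}<3D_x$, and put $b_x=\beta_{d_x}$. Build an undirected graph with terminals $s,t$, the vertices of $X\cup Y$, and a vertex $(x,\sigma)$ for each $x\in X\cup Y$ and $\sigma\in\Lambda$. Its edges are as follows.

- For $e=xy\in F$ and $(\sigma,\sigma')\in R_e$, a *middle edge* of capacity one joins $(x,\sigma)$ and $(y,\sigma')$. Let $\delta(x,\sigma)$ be the number of middle edges at $(x,\sigma)$.
- For $x\in X$, an edge of capacity $D_x+|\Lambda|b_x$ joins $s$ and $x$. For each $\sigma$, an edge of capacity $b_x+\delta(x,\sigma)$ joins $(x,\sigma)$ and $t$.
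- For $x\in Y$, the same edges are added with $s$ and $t$ interchanged.
- A *label edge* joins $x$ and $(x,\sigma)$, for each $x$ and $\sigma$.

In the port of $st$-paths, substitute a copy of $\mathcal H_{d_x}$ for each label edge at $x$. Give its priced elements cost $D_x/4^{d_x}$, and give all other elements cost zero. By Lemma 2.1 the result is a Mengerian port. It has polynomial size, and a binary representation can be computed in polynomial time.

Let $k$ be the total capacity at $s$, which equals the total capacity at $t$. An integral $st$-flow of value $k$ saturates all edges at both terminals. On each middle edge, let $\xi\in\{0,1,2\}$ be one plus the net flow from the $X$-side to the $Y$-side. Let $\eta(x,\sigma)$ be the sum of $\xi$ over the middle edges at $(x,\sigma)$. Flow conservation says precisely that the label edge at $(x,\sigma)$ carries $b_x+\eta(x,\sigma)$ units and that

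$$\sum_\sigma\eta(x,\sigma)=D_x\qquad(x\in X\cup Y).\tag{7.1}$$

Conversely, every such $\xi$ satisfying (7.1) defines a flow of value $k$. The instance is feasible: set $\xi=1$ on one middle edge for each $e\in F$, and $\xi=0$ elsewhere.

**Claim 1.** *If some labeling satisfies all edges, then $\mathrm{IP}\le2|F|$.*

Set $\xi=1$ on the middle edges selected by the labeling, and $\xi=0$ elsewhere. For each $x$, use all priced elements in the copy belonging to its label, and none in its other copies. By Lemma 2.3, this supports the flow. The cost is $\sum_xD_x=2|F|$.

**Claim 2.** *If no labeling satisfies more than $|F|/g$ edges, then $\mathrm{IP}\ge K^{1/4}|F|/6$, where $K=\sqrt g/3$.*

By Lemma 2.1, an optimal integral solution of (2.1) supports an integral $st$-flow of value $k$. Call $(x,\sigma)$ *heavy* if $\eta(x,\sigma)\ge D_x/K$, and *light* otherwise. By Lemma 7.1,
$$\mathrm{IP}\ \ge\ \sum_{x,\sigma}D_x\Big(\frac{\eta(x,\sigma)}{3D_x}\Big)^{3/4}\ \ge\ \frac{K^{1/4}}3\sum_{(x,\sigma)\text{ light}}\eta(x,\sigma).$$

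Suppose the last sum is at most $|F|/2$. By (7.1), the values of $\xi$ add up to $|F|$. Since $\xi\le2$, at least $|F|/4$ middle edges have two heavy ends. Also by (7.1), each vertex has at most $K$ heavy labels. Choose one of them uniformly and independently at each vertex that has any, and label the other vertices arbitrarily. The expected number of satisfied edges is at least $|F|/(4K^2)>|F|/g$. This contradiction proves the claim.

The bounds in the two claims differ by a factor $\Omega(g^{1/8})$.

It remains to make all capacities and costs equal to one. Multiply the costs by $4^{\max_x d_x}$ to make them integral. Then multiply them by the sum of all capacities, and raise the zero costs to one. This loses at most a factor of two in the gap, and all data remain polynomially bounded. Delete the elements of capacity zero. For each remaining element $e$, substitute the port of $w(e)$ internally disjoint paths, each of length $c(e)$, with unit capacities and costs. The port remains Mengerian and of polynomial size, and IP is unchanged by this substitution.

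Taking $g$ to be a large constant proves the first assertion of the theorem. Taking $g=2^{\log^{1-\varepsilon/2}N}$ proves the second. ∎

For integral solutions, the reduction from (1.2) to (1.1) in Section 1 works with $\varepsilon=1/(1+c^Tw)$. This gives the following consequence.

**Corollary 7.1** *Computing the maximum in (1.1) over integral $\alpha,\beta,\gamma$ is strongly NP-hard for Mengerian ports given by binary representations, even when $u=+\infty$.*

We have not determined the complexity of computing IP exactly on box-Mengerian ports.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM* **45** (1998) 501-555.

[2] R.E. Bixby, $\ell$-matrices and a characterization of binary matroids, *Discrete Mathematics* **8** (1974) 139-145.

[3] R.E. Bixby and A. Rajan, A short proof of the Truemper-Tseng theorem on max-flow min-cut matroids, *Linear Algebra and its Applications* **114/115** (1989) 277-292.

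[4] R.E. Burkard and H. Hamacher, Minimal cost flows in regular matroids, *Mathematical Programming Study* **14** (1981) 32-47.

[5] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, Approximability of capacitated network design, arXiv:1009.5734.

[6] C. Chekuri, F.B. Shepherd, and C. Weibel, Flow-cut gaps for integer and fractional multiflows, arXiv:1008.2136.

[7] X. Chen, Z. Chen, and W. Zang, A unified approach to box-Mengerian hypergraphs, *Mathematics of Operations Research* **35** (2010) 655-668.

[8] X. Chen, G. Ding, and W. Zang, A characterization of box-Mengerian matroid ports, *Mathematics of Operations Research* **33** (2008) 497-512.

[9] P. Chervet, R. Grappe, and L.-H. Robert, Box-total dual integrality, box-integrality, and equimodular matrices, *Mathematical Programming* **188** (2021) 319-349.

[10] W. Cook, On box totally dual integral polyhedra, *Mathematical Programming* **34** (1986) 48-61.

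[11] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*, SIAM, 2001.

[12] G. Even, G. Kortsarz, and W. Slany, On network design problems: fixed cost flows and the covering Steiner problem, *ACM Transactions on Algorithms* **1** (2005) 74-101.

[13] A.M.H. Gerards and M. Laurent, A characterization of box $\frac1d$-integral binary clutters, *Journal of Combinatorial Theory Series B* **65** (1995) 186-207.

[14] J. Oxley, *Matroid Theory*, Oxford University Press, 1992.

[15] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing* **27** (1998) 763-803.

[16] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[17] P.D. Seymour, A note on the production of matroid minors, *Journal of Combinatorial Theory Series B* **22** (1977) 289-295.

[18] P.D. Seymour, The matroids with the max-flow min-cut property, *Journal of Combinatorial Theory Series B* **23** (1977) 189-222.

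[19] P.D. Seymour, On minors of 3-connected binary matroids, *European Journal of Combinatorics* **6** (1985) 375-382.

[20] K. Truemper, Max-flow min-cut matroids: polynomial testing and polynomial algorithms for maximum flow and shortest routes, *Mathematics of Operations Research* **12** (1987) 72-96.

[21] K. Truemper, *Matroid Decomposition*, Academic Press, 1992.

[22] F.T. Tseng and K. Truemper, A decomposition of the matroids with the max-flow min-cut property, *Discrete Applied Mathematics* **15** (1986) 329-364.
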